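# The exact cost of noise in variationally stable games: Gaussian width and increasing sensitivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the smallest average equilibrium gap that learning can guarantee in variationally stable games when payoff gradients are observed through Brownian noise of intensity $\sigma$. Over a horizon $T$, the minimax gap lies between $0.49$ and $1$ times $\sigma w(\mathcal X)/\sqrt T$, where $w(\mathcal X)$ is the Gaussian width of the action space. For many players with a common action set, we show that the constant tends to $1$, even if the players pool their information. The optimal uncoupled rule is dual averaging with a probit mirror map and an *increasing* sensitivity, and every nonincreasing schedule is strictly suboptimal. If the horizon is unknown, centralized learning still attains the optimal constant, but uncoupled learning cannot.**

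## I. Introduction

We consider agents who adjust their actions in continuous time, guided by noisy observations of their payoff gradients. Mertikopoulos and Staudigl [1] studied this problem for games with a variationally stable equilibrium. They measured performance by the time average of an *equilibrium gap*, and they showed that dual averaging with a vanishing sensitivity parameter drives its mean to zero at the rate $\mathcal O(t^{-1/2})$.

Their guarantee depends on a regularizer and a schedule for each player, so it does not separate the cost of the noise from the cost of the method. This suggests the following question: *what is the smallest equilibrium gap that any learning process can guarantee, and is a vanishing sensitivity the way to reach it?*

### A. Outline of results

After setting up the minimax problem in Section II, we solve it in Section III: up to a universal factor for every action space, and exactly in the many-player limit. The starting point is that the cumulative equilibrium gap is the profit of the insider in Kyle's trading model [2], [3]. The equilibrium is the asset's value, the action profile is its price, and the payoff gradient is the insider's order flow.

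An insider, however, can use the time and the history of trade, whereas a game responds only to the current action profile. Our main construction is a family of fixed games that are nonetheless as costly as an optimal insider, against every learning rule. The same games show that nonincreasing sensitivities are never optimal.

Since the optimal rule depends on the horizon, a second question arises: *can the players do equally well without knowing it?* In Section IV we show that they can if they pool their observations, and that they cannot if they learn separately.

### B. Related work

Variational stability is developed in [4], and the noisy dynamics are analyzed further in [5]–[7]. These works concern given dynamics. Lower bounds for general methods come from stochastic convex optimization [8], [9], where they are matched up to constant factors on standard domains. We are not aware of an earlier sharp constant for stable games.

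The upper bound in Theorem 1 is not new in substance. It is the Kyle–Back pricing argument, in the multi-asset form of Back, Cocquemas, Ekren and Lioui [10, Theorem 3.2], and it is close to Gaussian smoothing in online learning [11]. The matching adversary in [10] depends on time and history, so it gives no lower bound for games. Our comparison between the two adapts the relative entropy method for mean-field limits [12].

For prediction with expert advice, an unknown horizon has a price with two experts [13], but asymptotically none with many independent Brownian experts [14]. Mixing over horizons, which we use in Theorem 4, appears in [15]. Here the existence of a price depends on whether the players share information.

## II. Preliminaries

Each player $i\in\{1,\dots,N\}$ chooses $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^{n_i}$ with nonempty interior. We write $\mathcal X=\prod_i\mathcal X_i$, and all norms are Euclidean. As in [1], a *game* consists of Lipschitz payoffs $u_i\colon\mathcal X\to\mathbb R$ with Lipschitz individual gradients $v_i=\nabla_{x_i}u_i$. It is *(variationally) stable* if, for some $x^*\in\mathcal X$, the *equilibrium gap*
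$$\epsilon(x)=\langle v(x),x^*-x\rangle \tag{1}$$
is positive for all $x\ne x^*$. In that case $x^*$ is the unique Nash equilibrium [4].

The players do not know the game. While playing $X(t)$, they observe the scores
$$dY_i=v_i(X)\,dt+\sigma\,dW_i,\qquad Y_i(0)=0, \tag{2}$$
where $W$ is a standard Wiener process. Dividing $Y$ and $v$ by $\sigma$, we take $\sigma=1$ from now on.

**Definition 1.** A *rule* is a progressively measurable, $\mathcal X$-valued functional $X(t)=\xi_t(U,Y)$ of the score path and an independent random seed $U$. It is *uncoupled* if $X_i(t)=\xi_{i,t}(U_i,Y_i)$ with independent seeds $U_i$.

Since $v$ is bounded, Girsanov's theorem gives (2) a unique weak solution under every rule. The dynamics of [1] are the uncoupled rules
$$X_i(t)=Q_i(\eta_i(t)Y_i(t)),\qquad Q_i(y)=\arg\max_{x\in\mathcal X_i}\{\langle y,x\rangle-h_i(x)\}, \tag{SDA}$$
with $h_i$ a $K_i$-strongly convex regularizer and $\eta_i>0$ nonincreasing. For $\bar\epsilon(T)=T^{-1}\int_0^T\epsilon(X(t))\,dt$, the analysis of [1] gives
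$$\mathbb E[\bar\epsilon(T)]\le\sum_i\left[\frac{\max h_i-\min h_i}{T\eta_i(T)}+\frac{n_i}{2K_iT}\int_0^T\eta_i(t)\,dt\right]. \tag{3}$$

Our benchmark is the *Gaussian width*
$$w(\mathcal X)=\mathbb E[S(G)],\qquad S(y)=\max_{x\in\mathcal X}\langle y,x\rangle, \tag{4}$$
where $G$ is a standard Gaussian vector. Note that $w(\mathcal X)=\sum_iw(\mathcal X_i)$.

**Definition 2.** The *normalized worst-case gap* of a rule $\xi$ is
$$\Gamma(\xi,T)=\frac{\sqrt T}{w(\mathcal X)}\,\sup\mathbb E[\bar\epsilon(T)], \tag{5}$$
the supremum being over all stable games on $\mathcal X$. We set $\Gamma^*(\mathcal X)=\inf_\xi\Gamma(\xi,T)$.

Running the rescaled rule $\xi^c_t(U,y)=\xi_{ct}(U,\sqrt c\,y(\cdot/c))$ in the game $v$ amounts to running $\xi$ in the game $v/\sqrt c$. Hence
$$\Gamma(\xi^c,T)=\Gamma(\xi,cT), \tag{6}$$
so $\Gamma^*$ does not depend on $T$.

## III. Learning with a known horizon

### A. Probit dual averaging

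For a convex body with support function $S$, define
$$\phi(y)=\mathbb E[S(y+G)],\qquad q(y)=\nabla\phi(y)=\mathbb E[\nabla S(y+G)],\qquad \phi_r(y)=r\phi(y/r). \tag{7}$$
The *probit map* $q$ is the mirror map of the strongly convex function $\phi^*$. Writing $q_i$ for the probit map of $\mathcal X_i$, we consider the uncoupled rule
$$X_i(t)=q_i\big(Y_i(t)/\sqrt{T-t}\big),\qquad t<T. \tag{PDA}$$

**Theorem 1.** *For every $\mathcal X$ and $T$, we have $0.49\le\Gamma^*(\mathcal X)\le\Gamma(\mathrm{PDA},T)\le1$.*

The proof is in Appendix A.

### B. The many-player limit

From now on, $\mathcal K\subset\mathbb R^d$ is a fixed compact convex set with nonempty interior. When $\mathcal X=\mathcal K^N$, the symbols $w,S,\phi,q$ refer to $\mathcal K$ unless stated otherwise. Our main result is the following.

**Theorem 2.** *We have $\lim_{N\to\infty}\Gamma^*(\mathcal K^N)=1$. The same limit holds if the games are required to be strongly concave in each player's own action.*

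Thus the minimax gap is $(1-o(1))Nw/\sqrt T$, whether or not the players share their observations.

*Example 1.* Let $\mathcal K=[-1,1]$, so that $q(y)=\operatorname{erf}(y/\sqrt2)$. The minimax gap per player is asymptotically $\sqrt{2/(\pi T)}\approx0.798/\sqrt T$. Since $\max h_i-\min h_i\ge K_i/2$, the bound (3) gives at best $1/\sqrt T$ per player, and at best $\sqrt{2/T}$ for $\eta_i\propto t^{-1/2}$.

To motivate the hard games, let $T=1$. The insider of [10] draws a standard Gaussian vector $\theta=(\theta_i)$, with $x_i^*=\nabla S(\theta_i)$, and applies the drift $(\theta-Y)/(1-t)$. Under (PDA), this drift is
$$\rho^{-2}\big(\theta_i-\rho\,q^{-1}(x_i)\big),\qquad \rho=\sqrt{1-t}.$$
A game has no access to $t$. We will therefore *define* $\rho$ as a function of $x$, by requiring the gap to equal $Nw$.

Fix $\delta\in(0,1/10]$, let $R=\delta^{-3/2}$, and set
$$h(x)=\max_{\|y\|\le R}\{\langle y,x\rangle-\phi(y)\}. \tag{8}$$
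By Lemma 1 below, $\phi$ is strongly convex on bounded sets. Hence the maximizer $z(x)=\nabla h(x)$, a truncation of $q^{-1}$, is Lipschitz. For almost every $\theta$, the maximizers $x_i^*=\nabla S(\theta_i)$ are unique. Put
$$A_i=\langle\theta_i,x_i^*-x_i\rangle\ge0,\qquad B_i=\langle z(x_i),x_i-x_i^*\rangle, \tag{9}$$
and let $A,B$ be their averages over the players. The larger root of $w\rho^2=A+\rho B$ is
$$\rho(A,B)=\frac{B+\sqrt{B^2+4wA}}{2w}. \tag{10}$$

Let $\chi(\rho)$ equal $0$ for $\rho\le\delta/2$ and $\rho^{-2}$ for $\rho\ge\delta$, with affine interpolation in between. Define the following functions of $(A,B)\in[0,\infty)\times\mathbb R$:
$$a=\chi(\rho),\qquad b=\rho\chi(\rho),\qquad g=\rho^2\chi(\rho)\in[0,1]. \tag{11}$$
They are bounded and satisfy $aA+bB=wg$. They also share a Lipschitz constant $L>0$, because $|\partial_A\rho|\le2/(w\delta)$ and $|\partial_B\rho|\le1/w$ wherever $\rho>\delta/2$.

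Finally, let $a_i,b_i$ be the values of $a,b$ at $(A-A_i/N,\,B-B_i/N)$; these do not depend on $x_i$. The game $\mathcal G_\theta$ has payoffs
$$u_i(x)=a_i\langle\theta_i,x_i\rangle-b_ih(x_i)-\frac{\mu_i}2\|x_i-x_i^*\|^2,\qquad \mu_i=\frac{2L(\|\theta_i\|+R)^2}N. \tag{12}$$

**Proposition 1.** *The game $\mathcal G_\theta$ is stable and individually strongly concave, and $\epsilon(x)\ge Nw\,g(A,B)$ for all $x$.*

*Proof:* Concavity follows from $b_i\ge0$. The gradients $v_i=a_i\theta_i-b_iz(x_i)+\mu_i(x_i^*-x_i)$ are Lipschitz, and
$$\epsilon(x)\ge N(aA+bB)-\frac LN\sum_i(A_i+|B_i|)^2+\sum_i\mu_i\|x_i-x_i^*\|^2 .$$
Since $A_i+|B_i|\le(\|\theta_i\|+R)\|x_i-x_i^*\|$, the right side is at least $Nwg+\frac12\sum_i\mu_i\|x_i-x_i^*\|^2$. ∎

The gap is therefore at least $Nw$ until the players find a profile with $\rho<\delta$. Appendix B shows that, under any rule, this takes almost one unit of time.

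### C. Uniqueness of the optimal rule

We measure the distance from an uncoupled rule to (PDA) by feeding pure noise to both during the first half of the horizon:
$$\Lambda(\xi,T)=\frac1{NT}\sum_i\mathbb E\int_0^{T/2}\big\|\xi_{i,t}(U_i,W_i)-q\big(W_i(t)/\sqrt{T-t}\big)\big\|^2dt. \tag{13}$$
As in (6), we have $\Lambda(\xi^c,T)=\Lambda(\xi,cT)$. In Appendix C we prove:

**Theorem 3.** *For every $\lambda>0$ there exist $c>1$ and $N_0$, depending only on $\mathcal K$ and $\lambda$, with the following property. If $N\ge N_0$ and an uncoupled rule on $\mathcal K^N$ has $\Lambda(\xi,T)\ge\lambda$, then $\Gamma(\xi,T)\ge c$.*

**Corollary 1.** *There exist $c>1$ and $N_0$, depending only on $\mathcal K$, such that $\Gamma(\mathrm{SDA},T)\ge c$ for all $N\ge N_0$, all $T$, all regularizers and all nonincreasing sensitivities.*

*Proof:* By scaling, let $T=1$. Take $s\in[1/8,1/4]$, $t=s+1/4$ and $\|y\|\le1$. Monotonicity of $Q_i$ and Lemma 1(b) give
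$$\langle Q_i(\eta_i(s)y)-Q_i(\eta_i(t)y),y\rangle\ge0,\qquad \big\langle q(y/\sqrt{1-t})-q(y/\sqrt{1-s}),y\big\rangle\ge c'\|y\|^2,$$
with $c'=c'(\mathcal K)>0$. Adding these shows that $f_i(t,y)=\|Q_i(\eta_i(t)y)-q(y/\sqrt{1-t})\|$ satisfies $f_i(s,y)+f_i(t,y)\ge c'\|y\|$. The densities of $W_i(s)$ and $W_i(t)$ are bounded below on the unit ball. Hence $\Lambda\ge\lambda(\mathcal K)>0$, and Theorem 3 applies. ∎

## IV. Learning without a horizon

A rule cannot be close to the probit rules of two different horizons. This has the following consequence.

**Corollary 2.** *There exist $c>1$ and $N_0$, depending only on $\mathcal K$, such that every uncoupled rule with $N\ge N_0$ satisfies*
$$\max\{\Gamma(\xi,T),\Gamma(\xi,2T)\}\ge c\quad\text{for all }T>0.$$

*Proof:* Let $T=1$. Since $q$ is injective,
$$\Lambda(\xi,1)+2\Lambda(\xi,2)\ge\frac12\,\mathbb E\int_0^{1/2}\big\|q\big(W_1(t)/\sqrt{1-t}\big)-q\big(W_1(t)/\sqrt{2-t}\big)\big\|^2dt>0.$$
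This lower bound depends only on $\mathcal K$, so Theorem 3 applies at one of the two horizons. ∎

The obstruction disappears if observations are pooled. Let $\mathcal X$ be arbitrary, with width $w_{\mathcal X}$ and diameter $D_{\mathcal X}$, and let $\phi_r$ refer to $\mathcal X$. To each horizon $1/k>t$ we attach the potential $\Phi^k(t,y)=\phi_{\sqrt{1/k-t}}(y)-w_{\mathcal X}/\sqrt k$, and we set
$$\Psi(t,y)=\gamma\sqrt t\,\log\left(\frac t\alpha\int_0^{\alpha/t}e^{\Phi^k(t,y)/(\gamma\sqrt t)}\,dk\right), \tag{14}$$
where
$$\alpha=\frac{w_{\mathcal X}}{w_{\mathcal X}+D_{\mathcal X}},\qquad \gamma=\frac{D_{\mathcal X}}{\sqrt{4+2\log(1+w_{\mathcal X}/D_{\mathcal X})}}.$$
Under the rule $X(t)=\nabla_y\Psi(t,Y(t))$, each player averages (PDA) over horizons, with weights common to all players.

**Theorem 4.** *For every $T>0$, this rule satisfies*
$$\Gamma(\xi,T)\le1+\frac{D_{\mathcal X}}{w_{\mathcal X}}\Big(1+\sqrt{4+2\log(1+w_{\mathcal X}/D_{\mathcal X})}\Big). \tag{15}$$
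*On $\mathcal K^N$, the right side is $1+\mathcal O\big(\sqrt{(\log N)/N}\big)$.*

The proof is in Appendix A.

## V. Conclusions and perspectives

In stable games with many players, the worst-case cost of Brownian noise is exactly the Gaussian width of the action space. A learning rule can be asymptotically optimal, uncoupled, or independent of the horizon; any two of these properties are compatible, but not all three.

Our proofs do not identify the best constants in Corollaries 1 and 2. We also leave open (*i*) the value of $\Gamma^*$ for a fixed number of players, and (*ii*) whether monotone games admit a smaller constant than stable ones.

## Appendix A: Basic estimates and upper bounds

**Lemma 1.** *For any convex body of width $w$:*

*(a) $S\le\phi_r\le S+rw$.*

*(b) $\nabla^2\phi\succ0$ everywhere, and*
$$\Delta\phi(y)=\mathbb E\langle G,\nabla S(y+G)\rangle=\phi(y)-\langle y,q(y)\rangle\le w,$$
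*with equality at $y=0$. In particular, $q$ is injective and $w$-Lipschitz.*

*(c) If $x,x'$ belong to the body and $z=z(x)$, then $\langle z,x-x'\rangle\ge-w$, and $\langle y-z,q(y)-x\rangle\ge-2w$ for all $y$. If $\|y\|\le R$, then*
$$\langle y-z,q(y)-x\rangle\ge\langle y-z,q(y)-q(z)\rangle\ge0.$$
*If $\|z\|<R$, then $x=q(z)$.*

*Proof:* Part (a) follows from Jensen's inequality and subadditivity.

For (b), the identities are Gaussian integration by parts and Euler's relation $S(y)=\langle y,\nabla S(y)\rangle$. The inequality is convexity, as $\phi(0)=w$. If $\partial_e^2\phi(y)=0$ for a unit vector $e$, then the nonnegative measure $\partial_e^2S$ vanishes. This gives $S(e)+S(-e)=0$, contradicting the nonempty interior.

For (c), comparison with $0$ in (8) gives $\langle z,x\rangle\ge\phi(z)-w\ge\langle z,x'\rangle-w$. Likewise, (a) and (b) give $\langle y,q(y)-x\rangle\ge-w$. Adding the two with $x'=q(y)$ yields the second bound. The remaining claims are the first-order optimality conditions for (8). ∎

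In the next two proofs, $S$ and $\phi_r$ refer to $\mathcal X$. For every rule and every stable game, (2) gives
$$T\,\mathbb E[\bar\epsilon(T)]=\mathbb E\int_0^T\langle x^*-X,dY\rangle\le\mathbb E\Big[S(Y(T))-\int_0^T\langle X,dY\rangle\Big]. \tag{16}$$

*Proof of Theorem 1:* The function $\phi_{\sqrt{T-t}}(y)$ solves the backward heat equation, and its gradient is (PDA). By Itô's formula,
$$S(Y(T))=w_{\mathcal X}\sqrt T+\int_0^T\langle X,dY\rangle,$$
so (16) gives the upper bound.

For the lower bound, let $T=1$ and $v\equiv\theta\sim\mathcal N(0,c^2I)$. This game is almost surely stable. The posterior mean $\hat\theta(t)$ is centered Gaussian with covariance $c^4t(1+c^2t)^{-1}I$, and every rule has $\mathbb E[\epsilon(X(t))]\ge\mathbb E[S(\theta)-S(\hat\theta(t))]$. Therefore
$$\Gamma^*\ge\int_0^1\Big(c-c^2\sqrt{\tfrac t{1+c^2t}}\Big)dt=c-\sqrt{1+c^2}+\frac{\operatorname{arsinh}c}c,$$
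which exceeds $0.49$ at $c=3/2$. ∎

*Proof of Theorem 4:* Let $\nu$ be the probability measure on $(0,\alpha/t)$ with density proportional to the integrand in (14). The functions $\Phi^k$, $\partial_t\Phi^k$, $\nabla\Phi^k$ and $\nabla^2\Phi^k$ are locally bounded uniformly over these $k$, so we may differentiate under the integral. This gives $\nabla\Psi=\int\nabla\Phi^k\,d\nu\in\mathcal X$ and
$$\Delta\Psi=\int\Delta\Phi^k\,d\nu+\frac1{\gamma\sqrt t}\int\|\nabla\Phi^k-\nabla\Psi\|^2d\nu\le\int\Delta\Phi^k\,d\nu+\frac{D_{\mathcal X}^2}{2\gamma\sqrt t}.$$

In $\partial_t\Psi$, the upper limit of integration contributes a nonpositive term. So does the temperature $\gamma\sqrt t$, by the power mean inequality. The factor $t/\alpha$ contributes $\gamma/\sqrt t$, and what remains is $\int\partial_t\Phi^kd\nu=-\frac12\int\Delta\Phi^kd\nu$. Hence
$$\big(\partial_t+\tfrac12\Delta\big)\Psi\le\Big(\gamma+\frac{D_{\mathcal X}^2}{4\gamma}\Big)\frac1{\sqrt t}.$$

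By Lemma 1(a), $S-w_{\mathcal X}/\sqrt k\le\Phi^k\le S$. Keeping only $k\ge\alpha^2/t$ for the lower bound, we obtain
$$S(y)-\sqrt t\Big(\frac{w_{\mathcal X}}\alpha+\gamma\log\frac1{1-\alpha}\Big)\le\Psi(t,y)\le S(y).$$
Apply Itô's formula on $[t_0,T]$ and let $t_0\downarrow0$. The bracket in (16) is then at most
$$\sqrt T\Big(\frac{w_{\mathcal X}}\alpha+\gamma\log\frac1{1-\alpha}+2\gamma+\frac{D_{\mathcal X}^2}{2\gamma}\Big).$$
Substituting $\alpha$ and $\gamma$ gives (15). ∎

## Appendix B: The sharp lower bound

Fix $\delta$ and a rule on $\mathcal K^N$, and work on the time interval $[0,2]$. In this appendix, $C$ and $c$ are positive constants that depend only on $\mathcal K$ and $\delta$. Terms $o(1)$ refer to $N\to\infty$ and are uniform in the rule.

Start from a measure $\mathbb W$ under which $\theta\sim\mathcal N(0,I)$, $U$ and $Y$ are independent, and $Y$ is a Wiener process. Let $\mathcal F_t$ be generated by $U$ and $Y|_{[0,t]}$, and write $z=(z_i)$ with $z_i=z(X_i(t))$. Let $\mathbb P$ be the Girsanov transform that gives $Y$ the drift $v(X)$ of $\mathcal G_\theta$. We will compare $\mathbb P$ with a model whose posterior is exactly Gaussian.

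For $m=(m_i)$ and $r>0$, the means of $A,B$ at $x=X(t)$ when $\theta\sim\mathcal N(m,r^2I)$ are
$$\bar A=\frac1N\sum_i\big[\phi_r(m_i)-\langle m_i,X_i\rangle\big],\qquad \bar B=\frac1N\sum_i\langle z_i,X_i-q(m_i/r)\rangle. \tag{17}$$
Let $\bar\rho,\bar a,\bar b$ be the values of $\rho,a,b$ at $(\bar A,\bar B)$. We take $m=\psi/\pi$ and $r=\pi^{-1/2}$, where
$$d\psi=\bar a\,(dY+\bar bz\,dt),\qquad d\pi=\bar a^2dt,\qquad \psi(0)=0,\quad\pi(0)=1.$$
The coefficients are bounded and locally Lipschitz in $(\psi,\pi)$, uniformly in $X$. Hence there is a unique $\mathcal F_t$-adapted solution.

Let $\mathbb Q$ be the transform of $\mathbb W$ that gives $Y$ the drift $\bar v=\bar a\theta-\bar bz$. Up to a factor free of $\theta$, its density at time $t$ is $\exp(\langle\theta,\psi\rangle-\frac12(\pi-1)\|\theta\|^2)$. By Bayes' formula, the $\mathbb Q$-law of $\theta$ given $\mathcal F_t$ is therefore $\mathcal N(m,r^2I)$.

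Set $\beta=\bar am-\bar bz$. By Lévy's characterization, the innovation $\hat W=Y-\int\beta\,dt$ is an $\mathcal F_t$-Wiener process under $\mathbb Q$. Moreover,
$$dm=r^2\bar a\,d\hat W,\qquad d(r^2)=-r^4\bar a^2\,dt. \tag{18}$$

We use the following case of Knight's theorem [16, Ch. V]: a continuous local martingale started at $0$ with covariation matrix $\tau(t)I$ is a Wiener process evaluated at $\tau(t)$, possibly on an extended space. By (18), there is thus a $\mathbb Q$-Wiener process $W'$ with
$$m(t)=W'(1-r(t)^2). \tag{19}$$

The next lemma transfers conclusions from $\mathbb Q$ to the actual games.

**Lemma 2.** *Let $T\le2$. If $\mathbb Q(\bar\rho\ge\delta\text{ on }[0,T])=1-o(1)$, then $\Gamma(\xi,T)\ge\sqrt T-o(1)$.*

*Proof:* Let $\omega_t=|A-\bar A|+|B-\bar B|$. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_t\vee\sigma(\theta)$ is
$$H(t)=\frac12\,\mathbb E_{\mathbb P}\int_0^t\|v(X)-\bar v\|^2ds<\infty.$$
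By (12), $\|v_i-(a\theta_i-bz_i)\|\le C(1+\|\theta_i\|^2)/N$. Since $a,b$ are bounded and Lipschitz,
$$\|(a-\bar a)\theta-(b-\bar b)z\|^2\le CN\omega_t^2+C(\|\theta\|^2-2dN)_+.$$
The vector $\theta$ is standard Gaussian under $\mathbb P$, so the mean of the last positive part is at most $\operatorname{Var}(\|\theta\|^2)/(4dN)=1/2$. Consequently,
$$H(t)\le C+CN\int_0^t\mathbb E_{\mathbb P}[\omega_s^2]\,ds.$$

Under $\mathbb Q$ and given $\mathcal F_t$, the $\theta_i$ are independent Gaussians with covariance at most $I$. The variable $A$ is a $C/\sqrt N$-Lipschitz function of $\theta$, and $B$ is an average of bounded independent variables. Gaussian concentration and Hoeffding's inequality [17] give $\mathbb E_{\mathbb Q}[e^{cN\omega_t^2}]\le2$.

The entropy inequality $\mathbb E_{\mathbb P}[f]\le H+\log\mathbb E_{\mathbb Q}[e^f]$ now yields $cN\,\mathbb E_{\mathbb P}[\omega_t^2]\le H(t)+\log2$. By Grönwall's lemma,
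$$H(2)\le C,\qquad \mathbb E_{\mathbb P}[\omega_t^2]\le C/N.$$

The same entropy inequality gives $\mathbb P(F)\le(H(2)+\log2)/\log(1/\mathbb Q(F))$ for any event $F$. So $g(\bar A,\bar B)=1$ on $[0,T]$ with $\mathbb P$-probability $1-o(1)$. Since $g(A,B)\ge g(\bar A,\bar B)-L\omega_t$, Proposition 1 gives $\mathbb E_{\mathbb P}[\bar\epsilon(T)]\ge Nw(1-o(1))$. The worst game is at least as costly as this average over $\theta$. ∎

We now bound the speed of learning under $\mathbb Q$. Define
$$\zeta=2\wedge\inf\{t:r(t)\le2\delta\},\qquad p=\bar\rho/r,\qquad \hat z_i=m_i/r,$$
and
$$J=\frac1N\sum_{i:\|\hat z_i\|\le R}\langle\hat z_i-z_i,\,q(\hat z_i)-q(z_i)\rangle\ge0.$$
Let $E$ be the event that, for all $t\le\zeta$,
$$\frac1N\sum_i\Delta\phi_r(m_i)\ge w\Big(1-\frac{\delta^2}2\Big),\qquad \#\{i:\|m_i\|>\delta^{-1/2}\}\le\frac{\delta^3N}2. \tag{20}$$

**Lemma 3.** *If $\delta$ is small enough, then $\mathbb Q(E)=1-o(1)$. On $E$, for $t\le\zeta$,*
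$$1-\delta^2+\frac J{wr}\le\begin{cases}p&\text{if }p\le1,\\ p^2+(p-1)/r&\text{if }p\ge1.\end{cases} \tag{21}$$
*In particular, $p\ge1-\delta^2$, $\bar\rho\ge\delta$ and $d(r^2)/dt=-p^{-4}$ on $[0,\zeta]$, and $\zeta\ge1-8\delta^2$.*

*Proof:* For $u\le1-4\delta^2$, the processes $\Delta\phi_{\sqrt{1-u}}(W_i'(u))$ are independent bounded martingales started at $w$. By (19) and Doob's inequality, the first condition in (20) holds with probability $1-o(1)$. So does the second, by the law of large numbers, once $\delta$ is small enough that
$$\mathbb Q\Big(\sup_{u\le1}\|W_1'(u)\|>\delta^{-1/2}\Big)<\delta^3/2.$$

By (17) and Lemma 1(b),
$$\bar A+r\bar B=\frac{r^2}N\sum_i\Delta\phi_r(m_i)+\frac rN\sum_i\langle\hat z_i-z_i,\,q(\hat z_i)-X_i\rangle.$$
For $t\le\zeta$ we have $r\ge2\delta$, so $\|\hat z_i\|>R$ forces $\|m_i\|>\delta^{-1/2}$. On $E$, Lemma 1(c) then gives
$$\bar A+r\bar B\ge wr^2(1-\delta^2/2)+rJ-rw\delta^3\ge wr^2(1-\delta^2)+rJ.$$

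On the other hand, $\bar A+r\bar B=w\bar\rho^2+(r-\bar\rho)\bar B$. We also have $-w\le\bar B\le w\bar\rho$, by Lemma 1(c) and (10). Using the upper bound on $\bar B$ when $p\le1$ and the lower bound when $p\ge1$ proves (21).

It follows that $\bar\rho\ge2\delta(1-\delta^2)\ge\delta$, so $\bar a=\bar\rho^{-2}$. By (18), $d(r^2)/dt=-p^{-4}$. Therefore $\zeta\ge(1-4\delta^2)(1-\delta^2)^4\ge1-8\delta^2$. ∎

*Proof of Theorem 2:* Lemmas 2 and 3, with $T=1-8\delta^2$, give $\liminf_N\Gamma^*(\mathcal K^N)\ge\sqrt{1-8\delta^2}$. Let $\delta\to0$ and use Theorem 1. Only the games $\mathcal G_\theta$ and their rescalings were used, so the second claim also follows. ∎

## Appendix C: Uniqueness analysis

We show that a rule which learns $\mathcal G_\theta$ almost as fast as possible must agree with (PDA), on scores that look like pure noise.

*Proof of Theorem 3:* Renaming $\lambda$, suppose that $\Lambda(\xi,T)\ge2\lambda$. Let $D=\operatorname{diam}\mathcal K$ and $\kappa=\lambda^2/(4D^4)$. Choose $M\ge1$ such that a Wiener process in $\mathbb R^d$ leaves the ball of radius $M$ before time $1$ with probability less than $\lambda/(4D^2)$.

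Below, $C_M$ denotes constants that depend only on $\mathcal K$ and $M$, and not on $\delta$. We will take $\delta$ small in terms of $\mathcal K$ and $\lambda$; in particular, $R\ge2M+1$.

By scaling, assume $T=1+\delta^2$. Since $\mathcal K$ is bounded and $q$ is Lipschitz, $|\Lambda(\xi,T)-\Lambda(\xi,1)|=\mathcal O(\delta^2)$ uniformly in $\xi$ and $N$. Thus $\Lambda(\xi,1)\ge\lambda$ for small $\delta$.

It suffices to prove that the event
$$F=E\cap\{\zeta<1+\delta^2\}$$
has $\mathbb Q(F)=o(1)$. Indeed, Lemmas 2 and 3 then give $\Gamma(\xi,T)\ge\sqrt{1+\delta^2}-o(1)$. We proceed in four steps.

a) *On $F$, the ratio $p$ is close to $1$.* Here $r(\zeta)=2\delta$, so
$$\int_0^\zeta(1-p^{-4})\,dt=\zeta-1+4\delta^2\le5\delta^2.$$
The integrand is at least $-5\delta^2$ by Lemma 3, whence $\int_0^\zeta|1-p^{-4}|\,dt\le25\delta^2$. Put $e_t=|1-p^{-4}|+\delta^2$. Since $\zeta>1/2$, we obtain, for $t\le1/2$,
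$$\int_0^{1/2}e_s\,ds\le26\delta^2,\qquad |r^2-(1-t)|\le25\delta^2,\qquad r\ge\tfrac12. \tag{22}$$
By (21), we also have $p^{-2}J\le2we_t$ on this interval.

b) *On $F$, most scores have little drift.* Call player $i$ *tame* if $\|m_i\|\le M$ on $[0,1/2]$. By (19), with probability $1-o(1)$, the other players form a fraction at most $\lambda/(4D^2)$.

A tame player has $\|\hat z_i\|\le2M$. Let $c_M>0$ be a lower bound for $\nabla^2\phi$ on the ball of radius $2M+1$. Then
$$\langle\hat z_i-z_i,\,q(\hat z_i)-q(z_i)\rangle\ge c_M\|\hat z_i-z_i\|\min\{1,\|\hat z_i-z_i\|\}\ge\frac{c_M}{2R}\|\hat z_i-z_i\|^2,$$
and so
$$\frac1N\sum_{i\text{ tame}}p^{-2}\|\hat z_i-z_i\|^2\le C_MRe_t.$$

Next, observe that
$$\beta_i=(rp)^{-1}\big[\hat z_i-z_i+(p^{-1}-1)\hat z_i\big].$$
By Lemma 1(c), either $X_i=q(z_i)$ or $\|z_i\|=R$, and in the second case $\|\hat z_i-z_i\|\ge1$. Thus $\|X_i-q(\hat z_i)\|^2\le C_M\min\{1,\|\hat z_i-z_i\|^2\}$. Since $(p^{-1}-1)^2\le e_t$ and $\min\{1,u\}\le p^{-2}u+e_t$ for $u\ge0$, it follows that
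$$\|\beta_i\|^2+\|X_i-q(\hat z_i)\|^2\le C_M\big(p^{-2}\|\hat z_i-z_i\|^2+e_t\big).$$
Using (22) and $R\delta^2=\sqrt\delta$, we conclude that
$$\frac1N\sum_{i\text{ tame}}\int_0^{1/2}\big(\|\beta_i\|^2+\|X_i-q(\hat z_i)\|^2\big)dt\le C_M\sqrt\delta. \tag{23}$$

c) *On $F$, most players follow (PDA).* By (18),
$$Y-m=\int\beta\,dt+Z,\qquad Z=\int(1-r^2\bar a)\,d\hat W.$$
On $F$, each coordinate of $Z$ has quadratic variation $\int_0^{1/2}(1-p^{-2})^2dt\le25\delta^2$ at time $1/2$. Knight's theorem, Doob's inequality and the law of large numbers give
$$\frac1N\sum_i\sup_{t\le1/2}\|Z_i\|^2\le101\,d\,\delta^2$$
on $F$, outside an event of probability $o(1)$.

For tame players, (22) gives $\|\hat z_i-Y_i/\sqrt{1-t}\|\le C_M\delta^2+\sqrt2\,\|Y_i-m_i\|$. Define
$$\Lambda_i(y)=\int_0^{1/2}\big\|\xi_{i,t}(U_i,y)-q\big(y(t)/\sqrt{1-t}\big)\big\|^2dt\in[0,D^2].$$
Combining these estimates with (23), on the same event we have
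$$\frac1N\sum_{i\text{ tame}}\Lambda_i(Y_i)\le C_M\sqrt\delta. \tag{24}$$

d) *This is unlikely when $\Lambda(\xi,1)\ge\lambda$.* Let $\tau_i$ be the first time at which $\int_0^t\|\beta_i\|^2ds$ reaches $\kappa$, and set
$$\tilde Y_i(t)=\hat W_i(t)+\int_0^{t\wedge\tau_i}\beta_i\,ds.$$
By (23), on $F$ at most $C_MN\sqrt\delta/\kappa$ tame players have $\tau_i<1/2$. The remaining tame players have $\tilde Y_i=Y_i$ on $[0,1/2]$. Hence, on $F$ and outside an event of probability $o(1)$, (24) yields
$$\frac1N\sum_i\Lambda_i(\tilde Y_i)\le\frac\lambda4+C_M\sqrt\delta\Big(1+\frac{D^2}\kappa\Big)\le\frac\lambda2,$$
provided $\delta$ is small enough. Let $F'$ be the event that the left side is at most $\lambda/2$.

The drift of $\tilde Y$ has total squared integral at most $\kappa N$. Girsanov's theorem therefore provides a measure $\tilde{\mathbb Q}$ under which $\tilde Y$ is a Wiener process independent of $U$, the law of $U$ is unchanged, and
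$$\mathbb E_{\tilde{\mathbb Q}}\big[(d\mathbb Q/d\tilde{\mathbb Q})^2\big]\le e^{\kappa N}.$$

Because the rule is uncoupled, the variables $\Lambda_i(\tilde Y_i)$ are independent under $\tilde{\mathbb Q}$. Their average has mean $\Lambda(\xi,1)\ge\lambda$, so Hoeffding's inequality gives $\tilde{\mathbb Q}(F')\le e^{-2\kappa N}$. By the Cauchy–Schwarz inequality, $\mathbb Q(F')\le e^{-\kappa N/2}$. Therefore $\mathbb Q(F)=o(1)$, as required. ∎
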